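# Undecidability of Integer Systems with Two Variables per Inequality, and a Limit to Complete Calculi for Fuzzy Unification

Claude

*Autonomous unpublished manuscript*

## Abstract

In possibilistic logic programming over Gödel logic, a rule with one premise compares the membership degrees of two attributes. We show that, on integer scales, such comparisons can encode Hilbert's tenth problem. (i) It is undecidable whether a finite system of inequalities $f(x)\le y$ and $y\le f(x)$, with $f(x)$ among $x$, $x+1$, $x^2$, $x^3$, has a solution in natural numbers. With any finite set of integer exponents $h\ge2$ in place of 2 and 3, the problem is decidable exactly when they are all powers of one integer. (ii) The same dichotomy holds for entailment with fuzzy unification over a corresponding family of fuzzy sets on $\mathbb N\cup\{\infty\}$. In particular, for five fixed monotone fuzzy sets, no recursively enumerable calculus is sound and complete. (iii) On finite domains carrying a linear ramp, its square, its cube, its unit shift and one crisp set, it is undecidable whether a goal is entailed at every resolution of the domain.

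## 1 INTRODUCTION

Fuzzy extensions of logic programming try to admit vague and uncertain statements while keeping a proof method that finds every consequence of a program. The language PGL of [Alsinet and Godo, 2000a] uses Horn rules of Gödel logic weighted by necessity degrees. When its propositional variables are unrelated, weighted modus ponens is complete. The language gains much of its interest when the variables denote fuzzy sets over the domains of attributes, so that one description can partially match another. For this *fuzzy unification*, completeness was obtained for a restricted class of programs [Alsinet and Godo, 2000b]. It is natural to ask whether some calculus covers all programs.

On a fixed finite domain, entailment can be decided by enumeration. On real intervals, with piecewise polynomial membership functions given by rational data, it can be decided by the method of [Tarski, 1951]. But some attributes are counts with no natural bound, and others are discretized at a resolution on which the conclusions should not depend. We study these two cases. An artificial membership function could hide an undecidable set, so the question is of interest only for ordinary ones.

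Our first aim is to settle the arithmetical problem underneath. A rule with one premise is an inequality between two attribute values, so we are led to Hilbert's tenth problem with *two variables per inequality*. With three variables per constraint one can write $x+y=z$ and $xy=z$, and undecidability follows from [Matiyasevich, 1970]. With two variables this route is closed, since an order with monotone unary functions cannot interpret arithmetic (see Section 7). We prove that the problem is nevertheless undecidable for the functions $x$, $x+1$, $x^2$ and $x^3$. We also determine the sets of integer exponents for which this happens.

The proof stores a solution of a Diophantine equation in the digits of a small offset $A$ from a perfect power $t^K$. The binomial expansion of $(t^K+A)^\rho$ performs the additions and multiplications that cannot be written down. Its fractional part exposes a chosen digit of $A$, $A^2$ or a higher power. Two multiplicatively independent exponents provide enough values of $\rho$ to reach every digit.

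Our second aim is to draw the consequences for fuzzy unification. For five fixed monotone fuzzy sets on an unbounded integer scale, every sound recursively enumerable calculus misses some fully certain goal altogether. The same holds for calculi that are sound at all finite resolutions, over three trapezoidal sets and the hedges *very* and *extremely*. The programs involved have all weights equal to 1 and one premise per rule.

Section 2 recalls the semantics, and Section 3 relates programs to systems of inequalities. Section 4 turns a Diophantine equation into conditions on the coefficients of a polynomial. Section 5 expresses these conditions with two variables per inequality. Section 6 proves the dichotomy and the results on calculi, and Section 7 discusses related work.

## 2 POSSIBILISTIC PROGRAMS WITH FUZZY UNIFICATION

We use the semantics of [Alsinet and Godo, 2000a, Sections 3–5]. A *context* gives each sort a domain. It gives each propositional variable of that sort a fuzzy set on the domain, which must attain the values 0 and 1. An *interpretation* $I$ picks one point for each sort. We write $L(x)$ for the variable of sort $x$ with fuzzy set $L$. Its truth value is the membership degree of the point picked for $x$.

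A rule $p_1\wedge\dots\wedge p_k\to p$ has value 1 if $\min_i I(p_i)\le I(p)$, and value $I(p)$ otherwise. A *clause* is a pair $(\varphi,\alpha)$, where $\varphi$ is a variable or a rule and $\alpha\in[0,1]$. A *program* is a finite set of clauses with rational weights.

**Definition 1 (Entailment)** *A normalized possibility distribution $\pi$ on the interpretations satisfies $(\varphi,\alpha)$ if $\pi(I)\le\max(1-\alpha,I(\varphi))$ for all $I$. We write $P\models(q,\alpha)$ if every such distribution satisfying $P$ satisfies $(q,\alpha)$. The degree of entailment of the goal $q$ is $\|q\|_P=\sup\{\alpha\mid P\models(q,\alpha)\}$.*

Throughout, $\mathbb N=\{0,1,2,\dots\}$ and $H$ is a finite nonempty set of integers greater than 1.

**Definition 2 (Power contexts)** *The unbounded context $\mathcal C_H$ and the finite contexts $\mathcal C_{H,n}$, for $n\ge1$, have countably many sorts and the following data.*

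| Context | Domain of each sort | $F(u)$ | $\mathrm{pow}_h(x)$ |
|---|---|---|---|
| $\mathcal C_H$ | $\mathbb N\cup\{\infty\}$ | $u/(1+u)$, with $F(\infty)=1$ | $x^h$ |
| $\mathcal C_{H,n}$ | $\{0,\dots,n+1\}$ | $\min(1,u/n)$ | $n(x/n)^h$ |

*Each sort carries the fuzzy sets*
$$L(x)=F(x),\qquad L_h(x)=F(\mathrm{pow}_h(x))\quad(h\in H),$$
$$L_-(x)=F(\max(x-1,0)),\qquad \mathrm{Pos}(x)=\min(1,x).$$

**Example 1** *For $H=\{2,3\}$ there are five fuzzy sets. In $\mathcal C_{H,n}$ the sets $L$, $L_-$ and $\mathrm{Pos}$ are trapezoidal. If $L$ is read as "high", then $L_2=L^2$ and $L_3=L^3$ are "very high" and "extremely high", with hedges modeled by powers as in [Zadeh, 1972].*

The interpretation that picks the top of every domain makes all variables and rules true. Hence
$$\pi_P(I)=\min_{(\varphi,\alpha)\in P}\max(1-\alpha,I(\varphi))$$
is normalized, and it is the largest distribution satisfying $P$. Therefore
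$$P\models(q,\alpha)\quad\text{iff}\quad \pi_P(I)\le\max(1-\alpha,I(q))\ \text{ for all } I.\tag{1}$$

## 3 SYSTEMS WITH TWO VARIABLES PER INEQUALITY

**Definition 3 (System)** *An $H$-system is a finite set of inequalities $f(x)\le y$ and $y\le f(x)$, where $x,y$ are unknowns and $f(x)$ is $x$, $x+1$ or $\mathrm{pow}_h(x)$ with $h\in H$. It has two readings.*

- *In the unbounded reading, the unknowns range over $\mathbb N$ and $\mathrm{pow}_h(x)=x^h$.*
- *In the bounded reading at resolution $n$, they range over $\{0,\dots,n-1\}$ and $\mathrm{pow}_h(x)=n(x/n)^h$.*

A relation is *definable* if it is a projection of the solution set of a system. In the bounded reading, the system must not depend on $n$. Definable relations are closed under conjunction and existential quantification. They include $x<y$, $y=\mathrm{pow}_h(x)$ and, for each constant $c$, the relations $y=x+c$, $|x-y|\le c$ and $x\ge c$.

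**Proposition 1** *From an $H$-system one can compute a goal $q$ and a program $P$, with all weights 1 and one premise per rule, with the following property. In $\mathcal C_H$, we have $\|q\|_P=0$ if the system is solvable in the unbounded reading, and $\|q\|_P=1$ otherwise. The same holds for $\mathcal C_{H,n}$ and solvability at resolution $n$.*

*Proof:* Take one sort for each unknown and translate the inequalities as follows.

| Inequality | Formulas |
|---|---|
| $x\le y$ | $L(x)\to L(y)$ |
| $\mathrm{pow}_h(x)\le y$ | $L_h(x)\to L(y)$ |
| $y\le\mathrm{pow}_h(x)$ | $L(y)\to L_h(x)$ |
| $y\le x+1$ | $L_-(y)\to L(x)$ |
| $x+1\le y$ | $L(x)\to L_-(y)$ and the fact $\mathrm{Pos}(y)$ |

Let $q=L(z)$ for a new sort $z$. For every unknown $x$ and every $p$ among $L(x)$, $L_h(x)$, $L_-(x)$, add the rule $p\to q$.

Suppose the system has a solution. Extend it by a large finite value of $z$, or by $z=n-1$ in the bounded reading. The resulting interpretation has $\pi_P(I)=1>I(q)$, so $\|q\|_P=0$ by (1).

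Conversely, suppose $\|q\|_P<1$. By (1), some $I$ gives every formula of $P$ a value greater than $I(q)$. The rules $p\to q$ then force $I(p)\le I(q)<1$, so all unknowns lie in the required range. A rule $p\to p'$ from the table has value greater than $I(q)\ge I(p')$, and thus $I(p)\le I(p')$. Each fact $\mathrm{Pos}(y)$ gives $y\ge1$. Since $F$ is strictly increasing where it is below 1, all the inequalities hold. □

## 4 DIOPHANTINE EQUATIONS AS VANISHING COEFFICIENTS

We use the Davis–Putnam–Robinson–Matiyasevich theorem in the following form: the set of nonzero integer polynomials that have a zero in positive integers is $\Sigma^0_1$-complete [Matiyasevich, 1970].

Let $Q(y_1,\dots,y_\kappa)$ be a nonzero integer polynomial. Dividing by a monomial gives a polynomial $Q^*$ in $1/y_1,\dots,1/y_\kappa$ with the same positive zeros. Write $Q^*$ as a sum, with repetitions, of products of at least two factors $1/\nu$, where $\nu\in\{1,-1,y_1,\dots,y_\kappa\}$.

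We express this sum as a permanent, in the manner of [Valiant, 1979]. Build a directed graph with one cycle through vertex 1 for each product, the cycles being otherwise disjoint. Label the edges of each cycle by the denominators $\nu$ of its product. Put a loop labeled 1 at every vertex other than 1. Let the vertices be $1,\dots,D$, so that $D\ge2$, and let $\nu_{ij}$ be the label of edge $(i,j)$.

A permutation $\sigma$ that uses only edges of the graph follows one cycle through vertex 1 and fixes the remaining vertices. Summing over these permutations,
$$Q^*=\sum_\sigma\prod_{i=1}^D\frac1{\nu_{i,\sigma(i)}}.\tag{2}$$

For $1\le i,j\le D$ put
$$\lambda_i=(D+1)^{i-1},\qquad \mu_j=(D+1)^{D+j-1},\qquad J=\sum_i\lambda_i+\sum_j\mu_j.$$
Let $\Omega$ consist of all $\lambda_i$, all $\mu_j$, and the sums $\lambda_i+\mu_j$ for edges $(i,j)$. Write $[z^s]$ for the coefficient of $z^s$. Consider the following conditions on a polynomial $G(z)=\sum_{s=0}^Jg_sz^s$:

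- (C1) $[z^s]\,G=0$ for all $s\in\{0,\dots,J\}\setminus\Omega$.
- (C2) $[z^s]\,G\ne0$ whenever $s$ is some $\lambda_i$ or $\mu_j$.
- (C3) $[z^{\lambda_i+\mu_j}]\,(G+\nu_{ij})^2=0$ for every edge $(i,j)$.
- (C4) $[z^J]\,G^D=0$.

**Proposition 2** *Let $y_1,\dots,y_\kappa$ be positive integers. If some $G$ with rational coefficients satisfies (C1)–(C4), then $Q(y)=0$. If $Q(y)=0$, then some $G$ with integer coefficients and positive leading coefficient satisfies them.*

*Proof:* Assume (C1). Adding at most $D$ elements of $\Omega$ produces no carries in base $D+1$. Hence (C3) says that
$$g_{\lambda_i+\mu_j}=-\,g_{\lambda_i}g_{\mu_j}/\nu_{ij}.\tag{3}$$
The number $J$ has $2D$ nonzero digits, and an element of $\Omega$ has at most two. So $D$ elements of $\Omega$ add up to $J$ exactly when they come from the edges of a permutation. By (2) and (3),
$$[z^J]\,G^D=(-1)^D\,D!\,\Big(\prod_i g_{\lambda_i}\Big)\Big(\prod_j g_{\mu_j}\Big)\,Q^*.$$
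With (C2) and (C4), this proves the first claim.

For the second, take $g_{\lambda_i}=y_1\cdots y_\kappa$ and $g_{\mu_j}=\varepsilon$, where $\varepsilon=\pm1$. Define the other coefficients by (C1) and (3). They are integers, and the leading one changes sign with $\varepsilon$. □

## 5 READING COEFFICIENTS WITH TWO VARIABLES PER INEQUALITY

In this section $H$ contains multiplicatively independent numbers $a$ and $b$, that is, $\log a/\log b$ is irrational. We keep $D$ and $J$ from Section 4 and treat the two readings together.

### 5.1 LEVELS

Let $S=\{a^ib^j\mid i,j\in\mathbb N\}$. The multiples of $\log b$ are dense modulo $\log a$, so the ratio of consecutive elements of $S$ tends to 1 (cf. [Furstenberg, 1967]). Put
$$\Lambda=100D(D+1)^2(J+2).$$
By search we can find a positive integer $w$ such that $S$ meets $[v,v+w]$ for every integer $v$ with $w\le v\le4(\Lambda+1)w$. Fix $E\in S$ with $3(\Lambda+1)w\le E\le4(\Lambda+1)w$.

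Put $r(l)=l$ in the unbounded reading and $r(l)=E-l$ in the bounded reading. A *level* is an integer $l\in[w,(\Lambda+1)w]$ with $r(l)\in S$. In both readings, for each integer $v\in[w,\Lambda w]$ we can choose a level
$$\mathrm{lev}(v)\in[v,v+w].$$

Let $t\ge2$ be an integer parameter. In the bounded reading we work at resolution $n=t^E$. For levels $k,l$ define
$$\phi_{k,l}(X)=t^l\,(X/t^k)^{r(l)/r(k)}.$$
This is $X^{l/k}$ in the unbounded reading, and $n(X/n)^{r(l)/r(k)}$ in the bounded one. We have $\phi_{l,m}\circ\phi_{k,l}=\phi_{k,m}$. On $[t^k/2,2t^k]$ the derivative of $\phi_{k,l}$ is $\Theta(t^{l-k})$.

Unless we say otherwise, implied constants and the meaning of "large $t$" depend only on $a,b,D,J$. They can be computed from these numbers, since every estimate concerns explicit power functions on explicit intervals. The systems that we construct do not depend on $t$.

**Proposition 3** *Let $k,l$ be levels.*

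*(a) There is a definable relation $\mathrm{Base}_k(B)$ which holds iff, for some integer $t\ge2$, we have $B=t^k$ and, in the bounded reading, $n=t^E$.*

*(b) There is a definable relation $\Psi_{k,l}(X,Z)$ with the following property. For large $t$ and every integer $X\in[t^k/2,2t^k]$, some $Z$ satisfies it, and every such $Z$ has $|Z-\phi_{k,l}(X)|\le2$.*

*Proof:* In the unbounded reading, powers with exponents in $S$ are definable by composition. This gives (a). For (b), take $Z^k\le X^l\le(Z+1)^k$.

Now take the bounded reading. The equation $x=\mathrm{pow}_a(x)$ defines 0, so 1 is definable too. For (a), use chains of equations $y=\mathrm{pow}_h(x)$, starting from an unknown $u$, to require
$$n(u/n)^E=1\qquad\text{and}\qquad n(u/n)^{r(k)}=B.$$
Then $t=n/u$ is rational and $t^E=n$. So $t$ is an integer, $t\ge2$, and $B=t^k$. Conversely, if $n=t^E$ and $u=t^{E-1}$, all values in the chains are integers below $n$.

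For (b), factor $r(k)$ and $r(l)$ into $a$'s and $b$'s. Starting from $X$, take one root for each factor $h$ of $r(k)$, passing from $x$ to a $y$ with $\mathrm{pow}_h(y)\le x\le\mathrm{pow}_h(y+1)$. Then take one power for each factor $h$ of $r(l)$, passing from $x$ to a $y$ with $y\le\mathrm{pow}_h(x)\le y+1$. Let $Z$ be the last value.

Each step rounds by at most 1. Without rounding, the result would be $\phi_{k,l}(X)$, and each intermediate value would be $\Theta(nt^{-r'})$ for a proper divisor $r'$ of $r(k)$ or $r(l)$. Since $1\le r'\le E/2$, these values stay in range, and each intermediate rounding has relative error $O(t^{-E/2})$. Later steps multiply relative errors by bounded factors. The total error is therefore at most $1+O(t^{l-E/2})$. This is at most 2 for large $t$, because $l\le E/3$. □

### 5.2 TESTING FRACTIONAL PARTS

Put
$$M=100Dw,\qquad W=t^w,\qquad T=t^M=W^{100D},\qquad K=\mathrm{lev}\big((D+1)(J+2)M\big).$$
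We shall write numbers in base $T$. Small powers of $W$ will absorb the imprecision in the choice of levels. Every argument of $\mathrm{lev}$ below lies between $K-(J+1)M$ and $DK+M$, hence in $[w,\Lambda w]$.

Call an integer $X$ *admissible* if $|X-t^K|\le T^{J+1}$. In that case $\phi_{K,l}(X)=t^l(1+O(1/t))$ for every level $l$. So Proposition 3(b) applies to $X$ at level $K$, and to integers within bounded distance of $\phi_{K,l}(X)$ at level $l$. We write $\operatorname{dist}(\xi)$ for the distance from $\xi$ to the nearest integer.

**Proposition 4** *There are definable relations with the following properties, for large $t$ and admissible $X$.*

*(a) For $v\in\{3w,\ JM+3w\}$,*
$$0<X'-X\le t^vW^{-2}\ \Longrightarrow\ \mathrm{Close}_v(X,X')\ \Longrightarrow\ 0<X'-X\le t^vW.$$

*(b) For a level $l\le DK$ and an integer $0<v\le M$, with $\xi=\phi_{K,l}(X)$,*
$$\operatorname{dist}(\xi)\le t^{-v}W^{-2}\ \Longrightarrow\ \mathrm{Near}_{l,v}(X)\ \Longrightarrow\ \operatorname{dist}(\xi)\le t^{-v}W,$$
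$$\operatorname{dist}(\xi)\ge t^{-v}W\ \Longrightarrow\ \mathrm{Far}_{l,v}(X)\ \Longrightarrow\ \operatorname{dist}(\xi)\ge t^{-v}W^{-2}.$$

*Proof:* All auxiliary unknowns below are existentially quantified.

(a) Let $m=\mathrm{lev}(K-v)$, so that $v-w\le K-m\le v$. Define $\mathrm{Close}_v$ by
$$\Psi_{K,m}(X,Z),\qquad\Psi_{m,K}(Z+3,X^+),\qquad X<X'\le X^+.$$
We have $1\le Z+3-\phi_{K,m}(X)\le5$. By the mean value theorem, $X^+-X=\Theta(t^{K-m})$. For large $t$ this lies between $t^vW^{-2}$ and $t^vW$.

(b) Let $m=\mathrm{lev}(l+v)$. Both relations contain the conditions
$$\Psi_{K,l}(X,Y'),\quad|Y-Y'|\le3,\quad\Psi_{K,m}(X,Z),\quad\Psi_{l,m}(Y,Z_0),\quad\Psi_{l,m}(Y+1,Z_1).$$
These force $|Y-\xi|\le5$ and allow every integer $Y$ with $|Y-\xi|\le1$. For $\mathrm{Near}$, add $|Z-Z_0|\le5$. For $\mathrm{Far}$, add $Z_0+5\le Z$ and $Z+5\le Z_1$.

By the mean value theorem,
$$|Z-Z_0-\theta_0(\xi-Y)|\le4,\qquad|Z_1-Z-\theta_1(Y+1-\xi)|\le4,$$
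where $\theta_0,\theta_1=\Theta(t^{m-l})$. For large $t$, both lie in $[9t^v/W,\ t^vW^2]$.

The left-hand implications follow by taking $Y$ nearest to $\xi$ for $\mathrm{Near}$, and $Y=\lfloor\xi\rfloor$ for $\mathrm{Far}$. For the right-hand ones, $\mathrm{Near}$ gives $\theta_0|\xi-Y|\le9$, while $\mathrm{Far}$ gives $\theta_0(\xi-Y)\ge1$ and $\theta_1(Y+1-\xi)\ge1$. □

### 5.3 DIGITS AND COEFFICIENTS

**Example 2** *For a small integer $A$,*
$$(10^{20}+A)^{17/10}=10^{34}+17\cdot10^{13}A+595\cdot10^{-9}A^2+O(10^{-26}|A|^3).$$
*The first two terms are integers and the last is negligible. So the fractional part displays the last nine digits of $595A^2$.*

In general, let $\Delta$ be a positive common multiple of the numerators and denominators of all nonzero numbers $\binom{r(l)/r(K)}{j}$, where $l$ is a level and $0\le j\le D$. Consider a level
$$l=dK-e,\qquad 1\le d\le D,\quad 1\le e\le(J+1)M.$$
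The ratio $\rho=r(l)/r(K)$ is not an integer. Indeed, in the unbounded reading $d-1<\rho<d$, and in the bounded reading $2/3\le\rho\le3/2$ with $\rho\ne1$. Hence $c=\binom\rho d$ is nonzero, and both $c$ and $1/c$ belong to $\Delta^{-1}\mathbb Z$ and have absolute value at most $\Delta$.

For admissible $X=t^K+A$ and large $t$, Taylor's formula gives
$$\phi_{K,l}(X)=R+cA^dt^{-e}+\eta,\qquad R\in\frac t\Delta\,\mathbb Z,\qquad|\eta|\le T^{-2}.\tag{4}$$
Here $R=\sum_{j<d}\binom\rho jA^jt^{l-jK}$, and every exponent $l-jK$ in this sum is positive. The remainder is
$$O(|A|^{d+1}t^{-K-e})=O\big(T^{(D+1)(J+1)}t^{-K}\big)=O(T^{-3}).$$

We first use the case $d=1$ to force $A$ to have small digits in base $T$. These digits may be rational.

**Definition 4 (Short polynomial)** *A polynomial of degree at most $J$ is short if its coefficients are integer multiples of $1/(\Delta W^2)$ and have absolute value at most $3W^6$.*

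Let $\mathrm{Gaps}(X)$ be the conjunction, for $1\le s\le J$, of the relations
$$\mathrm{Near}_{l_s,\,M-5w}(X),\qquad\text{where } l_s=\mathrm{lev}(K-sM+1).$$

**Proposition 5** *(a) Let $t$ be large, let $0<X-t^K\le T^JW^4$, and assume $\mathrm{Gaps}(X)$. Then $X=t^K+G(T)$ for a polynomial $G$ such that $G+\nu$ is short for every integer $\nu$ with $|\nu|\le W^4$.*

*(b) Let $G$ be an integer polynomial of degree at most $J$. Then $\mathrm{Gaps}(t^K+G(T))$ holds for all multiples $t$ of $\Delta$ that are large enough in terms of $G$.*

*Proof:* Put $A=X-t^K$. Apply (4) with $d=1$ and $e=K-l_s$. Then $R=t^{l_s}$ is an integer, and $1\le sM-e\le2w$.

(a) By Proposition 4, some integer $Y$ satisfies $|cAt^{-e}-Y|\le2W^6/T$. Multiply by $t^{e-sM}/c$, whose absolute value is at most $\Delta/t\le1/2$. We obtain a number $\beta_s$ with
$$\beta_s\in\frac1{\Delta W^2}\,\mathbb Z,\qquad|A/T^s-\beta_s|\le W^6/T.$$
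The same two statements hold for $\beta_0=A$ and $\beta_{J+1}=0$. Put $g_s=\beta_s-T\beta_{s+1}$ for $0\le s\le J$. Then $\sum_sg_sT^s=A$ by telescoping, and
$$|g_s|\le|\beta_s-A/T^s|+T\,|A/T^{s+1}-\beta_{s+1}|\le2W^6.$$
So $G=\sum_sg_sz^s$ is as required.

(b) We have $cAt^{-e}=\sum_icg_it^{iM-e}$. The terms with $i\ge s$ are integers, since $\Delta$ divides $t$. The others add up to $O(W^2/T)$, with a constant depending on $G$. Hence $\operatorname{dist}(\phi_{K,l_s}(X))\le W^3/T$ for large enough $t$, and Proposition 4 applies. □

Next we read the coefficients of the powers of a short polynomial. For $1\le d\le D$ and $0\le s\le J$, let $l=\mathrm{lev}(dK-sM-M/2)$ and define
$$\mathrm{Zero}_{d,s}=\mathrm{Near}_{l,M},\qquad\mathrm{NonZero}_{d,s}=\mathrm{Near}_{l,M/4}\wedge\mathrm{Far}_{l,M}.$$

**Proposition 6** *Let $t$ be large, let $G$ be short, and suppose $X=t^K+G(T)$ is an integer. Then $\mathrm{Zero}_{d,s}(X)$ implies $[z^s]\,G^d=0$, and $\mathrm{NonZero}_{d,s}(X)$ implies $[z^s]\,G^d\ne0$. If $\Delta^{D+1}$ divides $t$, both converses hold.*

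*Proof:* Since $G$ is short, $X$ is admissible. Write $G^d=\sum_i\gamma_iz^i$. For large $t$,
$$\gamma_i\in(\Delta W^2)^{-D}\,\mathbb Z,\qquad\sum_i|\gamma_i|\le W^{7D},\qquad W^{-1}\le|c|\le W.$$
In particular, a nonzero $\gamma_i$ has absolute value at least $W^{-3D}$. With $e=dK-l$ we have
$$T^{-1/2}\le t^{sM-e}\le T^{-1/2}W.$$

Split the middle term $\sum_ic\gamma_it^{iM-e}$ of (4) into three parts, recalling that $T=W^{100D}$ and $D\ge2$.

- For $i>s$ we have $iM-e\ge M/2>2Dw$. So these terms belong to $t\Delta^{-D-1}\mathbb Z$.
- The terms with $i<s$ have total absolute value at most $W^{7D+2}T^{-3/2}\le T^{-1.42}$.
- If $\gamma_s\ne0$, the term with $i=s$ has absolute value at least $W^{-3D-1}T^{-1/2}\ge T^{-0.54}$ and at most $W^{7D+2}T^{-1/2}\le T^{-0.42}$.

Consequently $\xi=\phi_{K,l}(X)$ can be written as $R'+\delta$, where $R'\in t\Delta^{-D-1}\mathbb Z$ and
$$|\delta|\le T^{-1.4}\ \text{ if }\gamma_s=0,\qquad T^{-0.6}\le|\delta|\le T^{-0.4}\ \text{ if }\gamma_s\ne0.$$
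Now apply Proposition 4, using $W^2\le T^{0.01}$.

**Case** $R'\notin\mathbb Z$. Then $\operatorname{dist}(\xi)\ge\Delta^{-D-1}/2$. Both $\mathrm{Near}_{l,M}$ and $\mathrm{Near}_{l,M/4}$ fail, so neither $\mathrm{Zero}_{d,s}$ nor $\mathrm{NonZero}_{d,s}$ holds. This case cannot occur when $\Delta^{D+1}$ divides $t$.

**Case** $R'\in\mathbb Z$. Then $\operatorname{dist}(\xi)=|\delta|$, and $\mathrm{Near}_{l,M/4}$ holds. Moreover, $\mathrm{Near}_{l,M}$ holds iff $\gamma_s=0$, and $\mathrm{Far}_{l,M}$ holds iff $\gamma_s\ne0$. □

**Theorem 1 (Undecidability)** *Suppose $H$ contains two multiplicatively independent numbers. Then both of the following problems are $\Sigma^0_1$-complete:*

1. *Is a given $H$-system solvable in $\mathbb N$?*
2. *Is a given $H$-system solvable at some resolution $n$?*

*Proof:* Both problems are recursively enumerable. For hardness, fix a reading and a polynomial $Q$. Compute an integer $t_0$ such that every $t\ge t_0$ is large in the sense of Propositions 3, 4, 5(a) and 6. Form the system that expresses the following conditions on $B,X,X_1,\dots,X_\kappa$:

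- (S1) $\mathrm{Base}_K(B)$ and $B\ge t_0^K$.
- (S2) $\mathrm{Close}_{JM+3w}(B,X)$ and $\mathrm{Gaps}(X)$.
- (S3) $\mathrm{Close}_{3w}(X,X_i)$ for $1\le i\le\kappa$.
- (S4) One test for each condition in (C1)–(C4).

The tests in (S4) are as follows. Each condition says that some coefficient $[z^s](G+\nu)^d$ is zero, or that it is nonzero, where $\nu$ is $0$, $1$, $-1$ or some $y_i$. We apply $\mathrm{Zero}_{d,s}$ or $\mathrm{NonZero}_{d,s}$ accordingly, to the argument $X$, $X+1$, $X-1$ or $X_i$, respectively.

Suppose the system has a solution. By (S1), $B=t^K$ for an integer $t\ge t_0$, and $n=t^E$ in the bounded reading. By (S2) and Proposition 4(a), we have $0<X-t^K\le T^JW^4$. So Proposition 5(a) gives a polynomial $G$ with $X=t^K+G(T)$. By (S3), the numbers $y_i=X_i-X$ are positive integers not exceeding $W^4$.

Each argument tested in (S4) therefore equals $t^K+(G+\nu)(T)$, where $G+\nu$ is short. By Proposition 6, $G$ satisfies (C1)–(C4). By Proposition 2, $Q(y)=0$.

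Conversely, suppose $Q(y)=0$ for positive integers $y_i$. Take the integer polynomial $G$ of Proposition 2 and any sufficiently large multiple $t$ of $\Delta^{D+1}$. Put
$$B=t^K,\qquad X=B+G(T),\qquad X_i=X+y_i,$$
and put $n=t^E$ in the bounded reading. Then $0<G(T)\le T^JW$ and $0<y_i\le W$, and all the polynomials $G+\nu$ are short. Propositions 3–6 give (S1)–(S4). □

The successor function is first-order definable from the order. So Theorem 1 also shows that the first-order theory of $(\mathbb N;\,<,\,x\mapsto x^2,\,x\mapsto x^3)$ is undecidable.

## 6 THE DICHOTOMY AND THE LIMITS OF COMPLETENESS

If $H$ has no independent pair, the prime exponent vectors of its members are proportional. All its members are then powers of one integer.

**Proposition 7** *If all members of $H$ are powers of one integer, then solvability of $H$-systems in $\mathbb N$ is decidable.*

*Proof:* Let $h$ be that integer and let $f(x)=x^h$. Rewrite the system using only constraints $x\le y$, $y=x+1$ and $y=f(x)$, and let $\kappa$ now denote its number of unknowns. Put $x_0=\kappa+2$ and $y_0=f(x_0)$, and define
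$$g(x)=f(x)\ \text{ for }x\le x_0,\qquad g(x)=y_0+x_0(x-x_0)\ \text{ for }x\ge x_0.$$
The function $g$ is definable in Presburger arithmetic, which is decidable. So it suffices to show that replacing $f$ by $g$ does not change solvability.

Let $\{\chi,\chi'\}=\{f,g\}$, and take a solution for $\chi$. The intervals $[\chi(x),\chi(x+1))$ partition $\mathbb N$. Call such an interval the *block* of $x$, and call $x$ the *parent* of its elements. A parent never exceeds its child. For $x\ge x_0$, the block lies above $x$ and has more than $\kappa$ elements, both for $\chi$ and for $\chi'$.

Let $V$ consist of the integers in $[0,y_0)$, the values of the unknowns, and all their ancestors. The block of any $x\ge x_0$ contains at most $\kappa$ elements of $V$, since each chain of ancestors meets it at most once.

Define $\iota:V\to\mathbb N$ block by block, in increasing order. On $[0,y_0)$ it is the identity. Let $x\in V$ with $x\ge x_0$. Then $\iota(x)$ is already defined and, inductively, is at least $x_0$. Choose a point $u\notin V$ in the block of $x$. Send the elements of $V$ in this block that lie below $u$ to the first positions of the $\chi'$-block of $\iota(x)$, consecutively and in order. Send those above $u$ to its last positions in the same way.

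Within a block, $\iota$ preserves strict order, adjacency, and being the first or last element. Elements in different blocks are ordered as their parents are. They are adjacent exactly when they are the last and first elements of the blocks of adjacent parents. By induction, $\iota$ preserves order and successor throughout $V$. Also $\iota(\chi(x))=\chi'(\iota(x))$ whenever $\chi(x)\in V$. Hence $\iota$ carries the solution for $\chi$ to a solution for $\chi'$. □

**Theorem 2 (Dichotomy)** *If all members of $H$ are powers of one integer, then solvability of $H$-systems in $\mathbb N$ is decidable, and so is the relation $P\models(q,\alpha)$ in $\mathcal C_H$, for rational $\alpha$.*

*Otherwise, the first problem is $\Sigma^0_1$-complete and the second is $\Pi^0_1$-complete. Hardness holds for programs with all weights 1, one premise per rule, and $\|q\|_P\in\{0,1\}$.*

*Proof:* By (1), failure of entailment is witnessed by an interpretation of finitely many sorts, and can be checked in rational arithmetic. So entailment is in $\Pi^0_1$. The second paragraph now follows from Theorem 1 and Proposition 1.

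For the first paragraph, we reduce failure of entailment to solvability and apply Proposition 7. The Gödel connectives only compare and select truth values. So the condition $\pi_P(I)>\max(1-\alpha,I(q))$ is a Boolean combination of comparisons among membership degrees and rational constants.

Distinguish cases according to which sorts take the values 0 and $\infty$. On the other sorts, each comparison becomes an inequality between terms of the forms $x$, $x-1$, $x^h$ and integer constants. Constants are definable, because $x+1=y=y^h$ forces $x=0$. The negation of $x\le y$ is $y+1\le x$. Passing to disjunctive normal form therefore gives finitely many $H$-systems. □

**Theorem 3 (Finite domains)** *Suppose $H$ contains two multiplicatively independent numbers. Then it is $\Pi^0_1$-complete to decide whether $P\models(q,1)$ holds in $\mathcal C_{H,n}$ for every $n$. Hardness holds for programs with all weights 1 and one premise per rule. When entailment fails, the least $n$ at which it fails has no computable bound in terms of $P$ and $q$.*

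*Proof:* Entailment is decidable for each $n$, uniformly in $n$. So the problem is in $\Pi^0_1$, and a computable bound would make it decidable. Hardness follows from Theorem 1 and Proposition 1. □

By an *effective calculus* we mean any recursively enumerable set of judgments $P\vdash(q,\alpha)$ with $\alpha$ rational. This includes every calculus with finite, mechanically checkable proofs, whatever auxiliary formulas or fuzzy sets they use.

**Corollary 1 (Incompleteness)** *Suppose $H$ contains two multiplicatively independent numbers, for instance $H=\{2,3\}$. For every effective calculus that is sound in $\mathcal C_H$, there are $P$ and $q$ with $\|q\|_P=1$ such that $P\vdash(q,\alpha)$ is derivable for no $\alpha>0$. The same holds for an effective calculus that is sound in every $\mathcal C_{H,n}$, with $\|q\|_P=1$ in all these contexts.*

*Proof:* Suppose not, and consider the program and goal built from a polynomial $Q$. Then $Q$ has no zero in positive integers exactly when the calculus derives the goal with some positive degree. This makes a $\Pi^0_1$-complete set recursively enumerable, which is impossible. □

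## 7 RELATED WORK

The language and its semantics are due to [Alsinet and Godo, 2000a], and completeness for restricted programs with unification is due to [Alsinet and Godo, 2000b]. The unification mechanism was later used for argumentation [Alsinet et al., 2008]. Logics of necessity over Gödel logic, with uninterpreted variables, were axiomatized in [Dellunde et al., 2011]. Corollary 1 shows that an effective completeness theorem for fuzzy unification must restrict the programs or the contexts. Requiring finitely many monotone, piecewise rational membership functions is not enough.

Integer programming with quadratic constraints in arbitrarily many variables is undecidable [Jeroslow, 1973]. With two variables per linear inequality, integer feasibility is NP-complete [Lagarias, 1985]. Over the rationals, median-closed semilinear constraints can be solved in polynomial time [Bodirsky and Mamino, 2018]. On compact real intervals, [Stade, 2025] gives a refutation-complete inference system for monotone two-variable constraints. The hardness results of [Miltzow and Schmiermann, 2021] for nonlinear real constraints use an addition constraint. We know of no earlier undecidability theorem for polynomial systems with two variables per inequality.

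Several ingredients of our proof are classical. Packing unknowns into the digits of one number, and reading the value of a polynomial from a digit of a power, goes back to [Matiyasevich and Robinson, 1975] and [Jones, 1982]. Fractional parts are used to prove undecidability for generalized polynomials in [Adamczewski and Konieczny, 2023]. In all these works, addition and multiplication belong to the language. The new step here is to obtain their effect from the Taylor expansion of unary maps.

A direct interpretation of arithmetic could not have worked. A linear order with monotone binary relations is dp-minimal [Simon, 2011], and so cannot interpret $(\mathbb N;+,\cdot)$. Our reduction avoids this obstacle by choosing the levels separately for each equation.

Theories of the ordered natural numbers with unary functions were studied in [Semenov, 1984]. Proposition 7 belongs to that tradition, and we claim no novelty for it. The dividing line in Theorem 2 is familiar from results of Cobham type, such as [Hieronymi and Schulz, 2022]. Those results concern numeration bases in the presence of addition, whereas ours concerns exponents in its absence.

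Two nearby questions are not settled here. The first is the decidability of arbitrary *quadratic* integer systems with two variables per inequality; Proposition 7 covers only squaring, successor and order. The second is whether Theorem 3 remains true with the single hedge *very*.

## References

[Adamczewski and Konieczny, 2023] B. Adamczewski and J. Konieczny. Bracket words: a generalisation of Sturmian words arising from generalised polynomials. *Trans. Amer. Math. Soc.* 376.

[Alsinet and Godo, 2000a] T. Alsinet and L. Godo. A complete calculus for possibilistic logic programming with fuzzy propositional variables. *Proc. UAI 2000*.

[Alsinet and Godo, 2000b] T. Alsinet and L. Godo. Companion work on well-formed and satisfiable programs, cited under this label in Section 5.2 of the preceding paper.

[Alsinet et al., 2008] T. Alsinet, C. Chesñevar, L. Godo, S. Sandri and G. Simari. Formalizing argumentative reasoning in a possibilistic logic programming setting with fuzzy unification. *Int. J. Approx. Reasoning* 48.

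[Bodirsky and Mamino, 2018] M. Bodirsky and M. Mamino. A polynomial-time algorithm for median-closed semilinear constraints. arXiv:1808.10068.

[Dellunde et al., 2011] P. Dellunde, L. Godo and E. Marchioni. Extending possibilistic logic over Gödel logic. *Int. J. Approx. Reasoning* 52.

[Furstenberg, 1967] H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* 1.

[Hieronymi and Schulz, 2022] P. Hieronymi and C. Schulz. A strong version of Cobham's theorem. *Proc. STOC 2022*.

[Jeroslow, 1973] R. Jeroslow. There cannot be any algorithm for integer programming with quadratic constraints. *Operations Research* 21.

[Jones, 1982] J. P. Jones. Universal Diophantine equation. *J. Symbolic Logic* 47.

[Lagarias, 1985] J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.* 14.

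[Matiyasevich, 1970] Yu. Matiyasevich. Enumerable sets are Diophantine. *Soviet Math. Doklady* 11.

[Matiyasevich and Robinson, 1975] Yu. Matiyasevich and J. Robinson. Reduction of an arbitrary Diophantine equation to one in 13 unknowns. *Acta Arithmetica* 27.

[Miltzow and Schmiermann, 2021] T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. arXiv:2106.02397.

[Semenov, 1984] A. L. Semenov. Logical theories of one-place functions on the set of natural numbers. *Math. USSR Izvestiya* 22.

[Simon, 2011] P. Simon. On dp-minimal ordered structures. *J. Symbolic Logic* 76.

[Stade, 2025] J. Stade. NP-membership for the boundary-boundary art-gallery problem. arXiv:2511.01562.

[Tarski, 1951] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

[Valiant, 1979] L. G. Valiant. Completeness classes in algebra. *Proc. STOC 1979*.

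[Zadeh, 1972] L. A. Zadeh. A fuzzy-set-theoretic interpretation of linguistic hedges. *J. Cybernetics* 2.
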